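# Optimal Bandwidth Sharing for Differentially Private Kernel Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods read local geometry from weighted moments of the data, usually at many bandwidths because the right one is unknown. Under differential privacy, this requires extra noise. The shared Gaussian field of Wu, Sun and Yao (2026) serves $J$ bandwidths of logarithmic range $L$ in $\mathbb R^D$ and inflates the noise variance by a factor of order $\min(J,L\sqrt D)$. We determine the smallest possible factor for $m$ public queries, up to absolute constants and over all mechanisms satisfying $\mu$-Gaussian differential privacy. For $\mu\le1$ and $n\ge mJ/\mu$ records, its worst-case value is
$$\min\Big\{J,\ L\sqrt D,\ \ell\log\big(1+\sqrt{\Lambda/\ell}\big)\Big\},\qquad \Lambda=\min(J,L),\quad \ell=\log(em\Lambda).$$
Thus a whole interval of bandwidths with bounded ratio costs only $O(\sqrt{\log(em)})$ in any dimension. The construction rests on an inequality that converts any denoiser for Gaussian noise into a shared field, at a cost governed by the square root of its risk. We also release the moments at all locations at once. For manifold data, the intrinsic dimension replaces the ambient one. For arbitrary bounded data, the optimal factor is $\min\{L\sqrt D,\sqrt{L\log(n\mu)}\}$ over an explicit range of parameters.

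*Keywords:* Differential privacy, Kernel smoothing, Bandwidth selection, Factorization mechanisms, Manifold geometry

## 1 Introduction

A Gaussian kernel summarizes a point cloud near a location by a local mass, a local mean and a local covariance. These summaries underlie density estimation, mean shift, local PCA and manifold denoising. Each depends on a bandwidth, and a good bandwidth depends on curvature, density and noise levels that the analyst rarely knows. The summaries are therefore computed over a range of scales.

For sensitive data, every additional scale uses part of the privacy budget. Neighboring scales carry similar information, so correlated noise should cost less than separate releases. This paper determines how much less.

**From one bandwidth to many: private kernel methods.** At a fixed bandwidth, the Gaussian-process mechanism of Hall et al. (2013) releases a kernel density estimate everywhere with the noise level of a single evaluation. Later work makes fixed-kernel release fast in high dimension (Wagner et al., 2023; Backurs et al., 2024; Mahabadi et al., 2026). Kroll (2019) studies bandwidth adaptation in the local model.

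The closest work is Wu, Sun and Yao (2026), who denoise public queries using a private reference sample. They couple the noise in the local moments across locations and across a geometric grid of $J$ bandwidths. Their Proposition 4.2 gives a variance inflation of order $\min(J,1+L\sqrt D)$, where $L$ is the logarithmic range of the grid. They show that this is optimal among finite Gaussian spectral mixtures. On a fixed grid, their coupling loses its advantage over independent releases as $D\to\infty$.

**From workloads to noise: factorization mechanisms.** For large samples, the private error of a family of linear queries is governed by a factorization norm of the query matrix (Nikolov et al., 2013; Edmonds et al., 2020). The norm must then be computed for each family. The variance inflation is of order $\log^2T$ for $T$ prefix sums (Dwork et al., 2010; Chan et al., 2011; Henzinger et al., 2023). It is of the order of the depth for counts on a complete binary tree (Ghazi et al., 2023), and Bernardini et al. (2024) give polylogarithmic bounds for general trees. We know of no corresponding result for Gaussian kernels with finitely many centers and a varying bandwidth. This leads to the question:

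*How much noise is needed to release the local moments at every bandwidth, and is the ambient dimension really part of the price?*

**Model and setup.** Let $\mathcal D=(y_1,\dots,y_n)$ be a private dataset in $\mathbb R^D$, and let $k_h(v)=\exp(-\|v\|^2/(2h^2))$. For a location $z$ and a bandwidth $h$, put $v=(y-z)/h$ and
$$\phi_{z,h}(y)=e^{-\|v\|^2/2}\Big(1,\ v,\ \tfrac1{\sqrt2}\operatorname{svec}(vv^\top)\Big),\qquad F_{z,h}(\mathcal D)=\frac1n\sum_{i=1}^n\phi_{z,h}(y_i).$$
Here $\operatorname{svec}$ is an isometric vectorization of symmetric matrices. This is the moment vector of Wu et al. Its first coordinate is the mass $m_{0,z,h}=n^{-1}\sum_ik_h(y_i-z)$.

The bandwidths form a geometric grid $\mathcal H_J=\{h_1<\dots<h_J\}$ with $L:=\log(h_J/h_1)\ge1$. The case $J=\infty$ denotes the whole interval between the two endpoints, which we still write as $[h_1,h_J]$.

Adjacent datasets differ in one record. A mechanism is $\mu$-GDP if adjacent datasets are at least as hard to distinguish from its output as $\mathcal N(0,1)$ is from $\mathcal N(\mu,1)$. Under adaptive composition, the values of $\mu^2$ add (Dong et al., 2022). Set $\varsigma=\sqrt2/(n\mu)$. A release $\widetilde F$ has *variance factor* $V$ if
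$$\mathbb E\langle a,\widetilde F_{z,h}-F_{z,h}(\mathcal D)\rangle^2\le V\varsigma^2$$
for every unit vector $a$, every released pair $(z,h)$ and every dataset under consideration. The release may be biased or nonlinear.

**Our contributions.**

(i) *Shared fields from denoisers.* We bound the change of the Gaussian kernel across bandwidths by the risk of an arbitrary denoiser. The identity denoiser gives the factor $L\sqrt D$. The local mean of the public queries removes $D$.

(ii) *The optimal variance factor.* We prove matching upper and lower bounds in $m$, $J$, $L$ and $D$. The upper bound uses unbiased Gaussian noise. The lower bound applies to every private mechanism, even one that releases only the mass.

(iii) *Function-valued releases.* Privately chosen landmarks can take the place of the queries. This gives a field on all of $\mathbb R^D\times[h_1,h_J]$, together with lower bounds for that setting.

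Section 2 develops the construction, Section 3 treats finitely many queries, and Section 4 treats function-valued releases. Section 5 discusses what remains open. All proofs are in the Supplementary Appendix.

**Notation.** The constants $C,c>0$ and those implicit in $\lesssim,\gtrsim,\asymp$ are absolute unless stated otherwise. All kernels are positive semidefinite, and $K\preceq M$ means that $M-K$ is too. The *diagonal* of $M$ is $y\mapsto M(y,y)$. For a set $A$, write $K^A(y,y')=\mathbb I(y\in A)K(y,y')\mathbb I(y'\in A)$. Finally, $K_h(y,y')=k_h(y-y')$ and $Q_{z,h}(y,y')=\langle\phi_{z,h}(y),\phi_{z,h}(y')\rangle$.

## 2 Shared fields from denoisers

We begin with the mechanism of Hall et al. (2013), in the form we need.

**Lemma 2.1.** *Let $\{f_\alpha\}$ be any family of vector-valued functions on $\mathbb R^D$. Suppose that a kernel $M$ with diagonal at most $v$ satisfies $\langle f_\alpha(\cdot),f_\alpha(\cdot)\rangle\preceq M$ for every $\alpha$. Then all averages $n^{-1}\sum_if_\alpha(y_i)$ can be released jointly under $\mu$-GDP, with additive centered Gaussian noise and variance factor $2v$.*

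Write $v=(y-z)/h$ and $v'=(y'-z)/h$. Then $Q_{z,h}$ consists of the first three terms of
$$K_h(y,y')=e^{-(\|v\|^2+\|v'\|^2)/2}\sum_{i\ge0}\frac{\langle v,v'\rangle^i}{i!}.$$
Hence
$$Q_{z,h}\preceq K_h\qquad\text{for every }z.\tag{1}$$
It therefore suffices to dominate many $K_h$ by one kernel with a small diagonal.

### 2.1 Denoising risk controls the change of bandwidth

A *denoiser* is a jointly measurable family of maps $\psi_h:\mathbb R^D\to\mathbb R^D$ with $\sup_{h,w}\|\psi_h(w)\|/(1+\|w\|)<\infty$. Its normalized risk at $y$ is
$$\mathcal R_h(y)=\frac2{h^2}\,\mathbb E\big\|\psi_h(y+h\xi/\sqrt2)-y\big\|^2,\qquad \xi\sim\mathcal N(0,I_D).$$

**Theorem 2.2.** *For every denoiser there are kernels $E_h$ with diagonal $\mathcal R_h$ such that, for all $\lambda>0$,*
$$\pm h\,\partial_hK_h\preceq\lambda K_h+\lambda^{-1}E_h.\tag{2}$$
*Consequently, for every interval $I$ of length one and every $u\in I$,*
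$$K_{e^u}\preceq(1+\lambda)\int_IK_{e^v}\,dv+\lambda^{-1}\int_IE_{e^v}\,dv.\tag{3}$$

Optimizing $\lambda$ shows that one unit of log-bandwidth costs about $1+\sqrt{\mathcal R}$. The denoiser only shapes the noise covariance. It is never applied to the records and introduces no bias.

*Remark 2.1.* The identity map has risk $D$. Summing (3) over $\lceil L\rceil$ intervals with $\lambda=\sqrt D$ gives $V\lesssim L\sqrt D$ at all locations. The dimension factor of Wu et al. is thus the square root of the risk of the trivial denoiser.

### 2.2 Local means of a public set

For a finite nonempty public set $Z$, consider the denoiser
$$\psi_h(w)=\frac{\sum_{z\in Z}z\,e^{-\|w-z\|^2/h^2}}{\sum_{z\in Z}e^{-\|w-z\|^2/h^2}}.\tag{4}$$
This is a posterior mean. The next bound is an instance of the relation between mismatched estimation and relative entropy (Verdú, 2010), and we include its short proof.

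**Proposition 2.3.** *For every $y\in\mathbb R^D$ and $h_0>0$, the denoiser (4) satisfies*
$$\int_{h_0}^\infty\mathcal R_h(y)\,\frac{dh}h\le\log|Z|+\frac{\operatorname{dist}(y,Z)^2}{h_0^2}.$$

The term $\log|Z|$ is paid once over all scales. To use this, fix $R\ge1$ and scales $g_1,\dots,g_S$ with $g_{j+1}\le g_j/e$. Define
$$I_j=[\log g_j-1,\log g_j],\qquad A_j=\{y:\operatorname{dist}(y,Z)\le Rg_j\},\qquad \bar K_j=\int_{I_j}K_{e^v}\,dv.\tag{5}$$

**Corollary 2.4.** *Let $H=\log|Z|+e^2R^2$. There is a kernel $M_{\rm risk}$ with diagonal at most $H$ such that*
$$K_h^{A_j}\preceq(1+\lambda)\bar K_j^{A_j}+\lambda^{-1}M_{\rm risk}\qquad(j\le S,\ \log h\in I_j,\ \lambda>0).\tag{6}$$
*In particular, one kernel with diagonal at most $S+2\sqrt{SH}$ dominates all these $K_h^{A_j}$.*

*Remark 2.2.* A similar square-root balance between the number of scales and the logarithm of the number of points appears in the measured descent method for metric embeddings (Krauthgamer et al., 2005).

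## 3 Optimal sharing for public queries

For $m\ge1$, define
$$\Lambda=\min(J,L),\qquad\ell=\log(em\Lambda),\qquad\Psi=\min\Big\{J,\ L\sqrt D,\ \ell\log\big(1+\sqrt{\Lambda/\ell}\big)\Big\}.$$

**Theorem 3.1.** *Let $Z\subset\mathbb R^D$ contain at most $m$ public queries, and let $J\le\infty$. For every $n$ and $\mu$, there is a $\mu$-GDP release of $\{F_{z,h}:z\in Z,\ h\in\mathcal H_J\}$ with additive centered Gaussian noise and variance factor at most $C\Psi$. No assumption is made on the dataset.*

**Theorem 3.2.** *Let $J<\infty$, $0<\kappa\le1$ and $n\ge mJ/\kappa$. There is a set $Z\subset\mathbb R^D$ of at most $m$ queries such that every $\kappa$-GDP mechanism, and every $(\kappa,\kappa/4)$-differentially private mechanism, satisfies*
$$\sup_{\mathcal D}\ \max_{z\in Z,\,h\in\mathcal H_J}\mathbb E(\tilde m_{0,z,h}-m_{0,z,h})^2\ge\frac{c\,\Psi}{(n\kappa)^2}.$$

For a fine grid, meaning $J\ge L\sqrt D$, the optimal factor has three regimes.

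| Regime | Optimal variance factor |
|---|---|
| $\ell\le L$ | $\ell\log(eL/\ell)$ |
| $L\le\ell\le DL$ | $\sqrt{L\ell}$ |
| $\ell\ge DL$ | $L\sqrt D$ |

The first regime is combinatorial. Kernel neighborhoods behave like the cells of a hierarchy, and the hardest examples lie on a line. A single query costs $\log^2(eL)$, as for prefix sums.

In the second regime, the hardest query sets are lattices of dimension about $\ell/L$, and this dimension takes the place of $D$.

In the third regime, the lattice fills the ambient space. The field of Wu et al. is then optimal among all mechanisms, but reaching this regime requires $\log(m\Lambda)$ of order $DL$.

*Remark 3.1.* High ambient dimension does not remove the benefit of sharing. For $L\asymp1$, Theorem 3.1 gives $V\lesssim\sqrt{\log(em)}$ uniformly in $J$ and $D$. In contrast, $\min(J,\sqrt D)$ is unbounded.

*Remark 3.2.* The simultaneous denoising guarantee of Wu et al. (Corollary D.5) uses only that each noise block is centered Gaussian with covariance at most $V\varsigma^2I$. It therefore holds for the release in Theorem 3.1 with $V=C\Psi$. Its privacy term is proportional to $\sqrt V(\sqrt D+\sqrt{t+\log(3mJ)})$ at confidence $1-e^{-t}$. On fine grids, its dependence on the ambient dimension drops from $D^{3/4}$ to the single-bandwidth order $D^{1/2}$.

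## 4 Function-valued releases

Now suppose that the queries are not known in advance, so the release must cover $\mathbb R^D\times[h_1,h_J]$. Throughout this section, the records lie in a public ball $\mathcal B=\{y:\|y\|\le R_0\}$ with $R_0\ge2h_J$.

Corollary 2.4 controls the entire kernel $K_h$ on records near $Z$. By (1), it serves every location. We therefore spend part of the budget on finding landmarks near the records and use them as $Z$.

### 4.1 Data with low-dimensional structure

Call a dataset *$\beta$-dense* if $m_{0,y_i,h_1}\ge\beta$ for every record $y_i$.

**Theorem 4.1.** *Let $0<\beta\le1/2$, $t\ge1$ and $n\mu\beta\ge C\sqrt{D\log(9R_0/(\beta h_1))+t}$. There is a two-stage $\mu$-GDP release on $\mathbb R^D\times[h_1,h_J]$ with the following property. For every $\beta$-dense dataset, with probability at least $1-e^{-t}$ over the first stage, the output is $F$ plus a conditionally centered Gaussian field with variance factor*
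$$V\le C\big(L+\sqrt{L\log(1/\beta)}\big).$$
*Privacy holds for all datasets.*

In the manifold model, $y_i=x_i+\epsilon_i$ with $\|\epsilon_i\|\le\sigma$. The $x_i$ are i.i.d. with density at least $f_{\min}$ on a compact $d$-dimensional $C^2$ manifold without boundary and with reach at least $\tau$.

**Corollary 4.2.** *In the manifold model, suppose that $\sigma\le h_1$ and $h_J\le\tau$. There are $c',C'>0$, depending only on $d$ and $\tau^df_{\min}$, such that the sample is $\beta$-dense for $\beta=c'(h_1/\tau)^d$ with probability at least $1-ne^{-(n-1)\beta}$. With this $\beta$, the bound in Theorem 4.1 becomes*
$$V\le C\sqrt{L\big(d\log(\tau/h_1)+C'\big)}.$$

For $h_J=\tau$ and large $L$, this is $O(L\sqrt d)$. The sample-size condition is $n\mu(h_1/\tau)^d\gtrsim\sqrt D$, up to a logarithmic factor and model constants. Wu et al. already require this condition at a single bandwidth.

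### 4.2 Arbitrary data

In general, some records are far from every landmark. Their local mass is small everywhere, so their contribution can be interpolated from a few bandwidths with negligible bias.

**Theorem 4.3.** *Let $n\mu\ge e$ and $\bar D=e\min\{n\mu,\ DL\log(n\mu R_0/h_1)\}$. There is a $\mu$-GDP release on $\mathbb R^D\times[h_1,h_J]$ whose variance factor, over all datasets in $\mathcal B$, satisfies*
$$V\le C\big(\sqrt{L\log(n\mu)}+L\log\bar D\big).$$

**Proposition 4.4.** *Let $\mu\le1$, $R_0\ge8\sqrt D\,h_J$ and $1/(n\mu)\le\beta\le e^{-8L}$. Over $\beta$-dense datasets in $\mathcal B$, every $\mu$-GDP release on $\mathbb R^D\times[h_1,h_J]$ has*
$$V\ge c\min\big\{L\sqrt D,\ \sqrt{L\log(1/\beta)}\big\}.$$

This matches the factor in Theorem 4.1 when $8L\le\log(1/\beta)\le DL$. Now take $\beta=1/(n\mu)$ and combine it with Theorem 4.3 and Remark 2.1. Under the same conditions on $\mu$ and $R_0$, the optimal factor for arbitrary data is
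$$V\asymp\min\big\{L\sqrt D,\ \sqrt{L\log(n\mu)}\big\}\qquad\text{whenever }\log(n\mu)\ge8L\log^2\bar D.\tag{7}$$
For $L\asymp1$ and $D\ge\log(n\mu)$ within this range, the optimal pointwise root mean squared error is of order $(\log(n\mu))^{1/4}/(n\mu)$.

## 5 Discussion

The cost of sharing a private field across bandwidths is bounded by the cost of denoising a record from public information. The queries themselves supply enough of that information to reach the optimal worst-case variance. When no queries are available, a private pilot release can supply it.

Several limitations remain. First, the function-valued problem is not settled outside the range in (7). For $L\asymp1$ and $D$ polynomial in $n\mu$, our bounds on $V$ are $\sqrt{\log(n\mu)}$ and $\log(n\mu)$. Second, the constructions are information-theoretic: we give no polynomial-time sampler. Third, the constants are not optimized and we report no experiments, so we claim no numerical gain on short grids. Finally, the lower bounds concern the release of the moments and do not constrain denoisers that avoid them. Under $(\varepsilon,\delta)$-privacy, they leave the usual factor $\log(1/\delta)$ of the Gaussian mechanism.

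---

# Supplementary Appendix

- **Appendix A:** The denoising inequality and its consequences.
- **Appendix B:** The upper bound for public queries.
- **Appendix C:** The lower bounds.
- **Appendix D:** The function-valued releases.

**Additional notation.** We write $\|\cdot\|_*$ for the trace norm, $[b]=\{1,\dots,b\}$, and $(f\otimes f)(y,y')=f(y)f(y')$. The restriction $K\mapsto K^A$ preserves $\preceq$. For disjoint sets $A,A'$,
$$K^{A\cup A'}\preceq2K^A+2K^{A'}.\tag{8}$$
For a $C^1$ function $f$ on an interval $I$ of length one,
$$\max_If\le\int_If+\int_I|f'|.\tag{9}$$

## A Proofs for shared fields from denoisers

### A.1 Proof of Lemma 2.1

Let $\mathbb H$ be the reproducing kernel Hilbert space of $M$. A function $f$ lies in its unit ball exactly when $f\otimes f\preceq M$ (Aronszajn, 1950). This applies to $f=\langle a,f_\alpha\rangle$ for every unit vector $a$.

Put $\theta=n^{-1}\sum_iM(y_i,\cdot)$, so that $\langle f,\theta\rangle_{\mathbb H}=n^{-1}\sum_if(y_i)$. Replacing one record moves $\theta$ by at most $2\sqrt v/n$. Let $G$ be an isonormal Gaussian process on $\mathbb H$, and release
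$$\langle f,\theta\rangle_{\mathbb H}+\frac{2\sqrt v}{n\mu}G(f),\qquad f\in\mathbb H.$$
For adjacent datasets, the coordinate along $\theta-\theta'$ is a sufficient statistic, and its mean shifts by at most $\mu$ standard deviations. The release is therefore $\mu$-GDP. For $\|f\|_{\mathbb H}\le1$, the noise variance is at most $4v/(n\mu)^2=2v\varsigma^2$. ∎

### A.2 Proof of Theorem 2.2

*Step 1. Two feature maps.* Let $s=h/\sqrt2$, and let $\varphi_y$ be the density of $\mathcal N(y,s^2I_D)$. In $L^2(\mathbb R^D\times\mathbb R^D)$, define
$$a_y(w,w')=\sqrt{\varphi_y(w)\varphi_y(w')},\qquad b_y(w,w')=s^{-2}\langle\psi_h(w)-y,\ w'-y\rangle\,a_y(w,w').$$
Set $E_h(y,y')=\langle b_y,b_{y'}\rangle$. Integrating first over $w'$ gives $E_h(y,y)=\mathcal R_h(y)$.

With $\bar y=(y+y')/2$, completing the square gives
$$a_y(w,w')\,a_{y'}(w,w')=K_h(y,y')\,\varphi_{\bar y}(w)\varphi_{\bar y}(w').$$
In particular, $\langle a_y,a_{y'}\rangle=K_h(y,y')$.

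*Step 2. Cancellation of the denoiser.* Let $\bar\psi=\int\psi_h\varphi_{\bar y}$. By the last display,
$$\langle b_y,a_{y'}\rangle=\frac{K_h(y,y')}{2s^2}\langle\bar\psi-y,\ y'-y\rangle,\qquad\langle a_y,b_{y'}\rangle=\frac{K_h(y,y')}{2s^2}\langle\bar\psi-y',\ y-y'\rangle.$$
The term $\bar\psi$ cancels in the sum, leaving
$$\langle b_y,a_{y'}\rangle+\langle a_y,b_{y'}\rangle=\frac{\|y-y'\|^2}{h^2}K_h(y,y')=h\,\partial_hK_h(y,y').$$

*Step 3. Quadratic forms.* Fix finitely many points $y_i$ and coefficients $c_i$. The quadratic form of $h\,\partial_hK_h$ equals $2\langle\sum c_ia_{y_i},\sum c_ib_{y_i}\rangle$. Its absolute value is at most $\lambda\|\sum c_ia_{y_i}\|^2+\lambda^{-1}\|\sum c_ib_{y_i}\|^2$, which proves (2). Applying (9) to $u\mapsto\sum_{i,j}c_ic_jK_{e^u}(y_i,y_j)$ proves (3). ∎

### A.3 Proof of Proposition 2.3

Put $t=2/h^2$ and $v_z=z-y$, and define
$$\Phi(t)=\mathbb E\log\frac1{|Z|}\sum_{z\in Z}\exp\big(\sqrt t\langle v_z,\xi\rangle-t\|v_z\|^2/2\big).$$
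Let $\pi_z$ be the probability weights proportional to the summands, and let $\bar v=\sum_z\pi_zv_z$. Then $\bar v=\psi_h(y+\xi/\sqrt t)-y$, so $\mathcal R_h(y)=t\,\mathbb E\|\bar v\|^2$.

Gaussian integration by parts gives $\mathbb E\langle\bar v,\xi\rangle=\sqrt t\,\mathbb E[\sum_z\pi_z\|v_z\|^2-\|\bar v\|^2]$. Hence
$$\Phi'(t)=\mathbb E\Big[\frac{\langle\bar v,\xi\rangle}{2\sqrt t}-\frac12\sum_z\pi_z\|v_z\|^2\Big]=-\frac12\mathbb E\|\bar v\|^2.$$
Since $\Phi(0)=0$ and $dh/h=-dt/(2t)$, the integral in the proposition equals $-\Phi(2/h_0^2)$. Keeping only the summand of a nearest point of $Z$ gives $\Phi(t)\ge-\log|Z|-t\operatorname{dist}(y,Z)^2/2$. ∎

### A.4 Proof of Corollary 2.4

Use the denoiser (4), and set $M_{\rm risk}=\sum_j\int_{I_j}E_{e^v}^{A_j}\,dv$. Restricting (3) to $A_j$ gives (6).

The diagonal of $M_{\rm risk}$ vanishes outside $A_1$. For $y\in A_1$, let $j$ be the last index with $y\in A_j$. The intervals have disjoint interiors, so Proposition 2.3 with $h_0=g_j/e$ bounds the diagonal by $H$.

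Finally, take $(1+\lambda)\sum_j\bar K_j^{A_j}+\lambda^{-1}M_{\rm risk}$ with $\lambda=\sqrt{H/S}$. ∎

## B The upper bound for public queries

### B.1 Nested partitions

The following lemma is a weighted and truncated form of the binary-tree decomposition of Dwork et al. (2010) and Chan et al. (2011).

**Lemma B.1.** *Let $X$ have $N$ elements. Let $\mathcal P_1,\dots,\mathcal P_S$ be families of disjoint nonempty subsets of $X$, called cells. Suppose that each cell of $\mathcal P_{j+1}$ lies in a cell of $\mathcal P_j$. For every $\eta\in(0,1]$, there is a kernel $M$ on $X$ such that $\sum_{U\in\mathcal P_j}1_U\otimes1_U\preceq M$ for all $j$, and*
$$\max_xM(x,x)\le C\big(\log(e/\eta)\log(eN/\eta)+\eta S\big).$$

*Proof.* Call a kernel *feasible* if it satisfies the $S$ domination conditions.

*Step 1. Dyadic approximation.* Fix a positive probability vector $q$ on $X$. Order $X$ so that every cell is consecutive. Represent the elements $x$ by successive half-open intervals of length $q(x)$ in $[0,1)$. Each cell $U$ becomes an interval of length $|U|$.

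Let $\mathcal I(U)$ consist of the maximal dyadic subintervals of $U$ that have length at least $\eta|U|$. There are at most two of each length, so their number is at most $\nu:=2+2\log_2(1/\eta)$. Let $U^\circ$ be the part of $U$ that they do not cover. The dyadic grid with mesh in $[\eta|U|,2\eta|U|)$ shows that $|U^\circ|\le4\eta|U|$. By Cauchy–Schwarz,
$$1_U\otimes1_U\preceq2\nu\sum_{I\in\mathcal I(U)}1_I\otimes1_I+2\,1_{U^\circ}\otimes1_{U^\circ}.$$

Let $\mathcal I$ be the union of all $\mathcal I(U)$, without multiplicity. Distinct cells of one level use distinct dyadic intervals. Every level is therefore dominated by
$$M'=2\nu\sum_{I\in\mathcal I}1_I\otimes1_I+2\sum_j\sum_{U\in\mathcal P_j}1_{U^\circ}\otimes1_{U^\circ}.$$

*Step 2. The average diagonal.* Suppose that $I\in\mathcal I(U)$ contains a point of the interval of $x$. Then $x\in U$, so $|I|\ge\eta q(x)$. That point thus lies in at most $1+\log_2(1/(\eta q(x)))$ members of $\mathcal I$. Since $q$ has entropy at most $\log_2N$ bits,
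$$\int_0^1M'(\omega,\omega)\,d\omega\le b:=2\nu\big(1+\log_2(N/\eta)\big)+8\eta S.$$
In the interval of each $x$, choose a point where the diagonal is at most its average over that interval. Restricting $M'$ to these points gives a feasible $M_q$ with $\sum_xq(x)M_q(x,x)\le b$.

*Step 3. From averages to the maximum.* The feasible diagonals form a convex set. Suppose that none has all its entries below $3b$. By separation, some probability vector $q$ then satisfies $\sum_xq(x)M(x,x)\ge3b$ for all feasible $M$. Apply Step 2 to the average of $q$ and the uniform distribution. This gives a feasible $M$ for which that sum is at most $2b$, a contradiction. ∎

### B.2 Proof of Theorem 3.1

By Lemma 2.1, it suffices to dominate all $Q_{z,h}$ by a kernel with diagonal $O(\Psi)$. For finite $J$, the kernel $\sum_{h\in\mathcal H_J}K_h$ gives the bound $J$. Remark 2.1 gives $L\sqrt D$. We prove the third bound.

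If $J\ge L$, take $g_j=h_Je^{1-j}$ and $S=\lceil L\rceil$. If $J<L$, the grid ratio exceeds $e$, and we take the $g_j$ to be the grid points in decreasing order. In both cases $S\le2\Lambda$, and the intervals $I_j$ cover $\log\mathcal H_J$. Use (5) with $R=\sqrt{2\ell}$, so that $H\le C\ell$ in Corollary 2.4.

*Step 1. Distant records.* Let $Q'_{z,h}$ be the Gram kernel of $h\,\partial_h\phi_{z,h}$. Apply (9) to $u\mapsto\|\sum_ic_i\phi_{z,e^u}(y_i)\|^2$. For $\log h\in I_j$, this gives
$$Q_{z,h}\preceq N_{z,j}:=\int_{I_j}(2Q_{z,e^v}+Q'_{z,e^v})\,dv.$$
With $x=\|y-z\|^2e^{-2v}$, the diagonal of the integrand is
$$e^{-x}\sum_{i=0}^2\big(2+(x-i)^2\big)\frac{x^i}{i!}\le Ce^{-x/2}.$$
If $y\notin A_j$ and $z\in Z$, then $x\ge2\ell$. Hence $M_{\rm far}=\sum_{z\in Z}\sum_jN_{z,j}^{A_j^c}$ has diagonal at most $CmSe^{-\ell}\le C$. By (1) and (8),
$$Q_{z,h}\preceq2K_h^{A_j}+2M_{\rm far}\qquad(z\in Z,\ \log h\in I_j).$$

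*Step 2. The case $\Lambda\le\ell$.* Corollary 2.4 dominates every $K_h^{A_j}$ with diagonal $O(\sqrt{\Lambda\ell})$, which is the required order.

From now on, let $\Lambda>\ell$. By (6) with $\lambda=1$, it remains to dominate all $\bar K_j^{A_j}$ with diagonal $O(\ell\log(e\Lambda/\ell))$.

*Step 3. Random nested partitions.* We use the standard representation of the Laplace kernel by random hyperplanes (see O'Reilly and Tran, 2022). Let half-spaces arrive in time as a stationary isotropic Poisson process. Normalize it so that those containing exactly one of $y,y'$ arrive at rate $\|y-y'\|$.

Let $\Pi_j(y,y')$ indicate that no half-space has separated $y$ and $y'$ by time $1/g_j$. These are the kernels of successively finer partitions, and $\mathbb E\Pi_j(y,y')=e^{-\|y-y'\|/g_j}$. We have
$$e^{-r}=\sqrt{2/\pi}\int_0^\infty e^{-r^2/(2s^2)}e^{-s^2/2}\,ds,$$
and $\sqrt{2/\pi}\,se^{-s^2/2}\ge1/4$ on $[1/e,1]$. It follows that $\bar K_j\preceq4\,\mathbb E\Pi_j$.

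Let $\zeta(y)$ be a nearest query to $y$, and put $B_j=\{y\in A_j:\Pi_j(y,\zeta(y))=1\}$. These sets decrease with $j$. By (8),
$$\bar K_j^{A_j}\preceq8\,\mathbb E\Pi_j^{B_j}+8\sum_{i=1}^S\mathbb E\Pi_i^{A_i\setminus B_i}.$$
With $r=\operatorname{dist}(y,Z)$, the sum on the right has diagonal at most
$$\sum_{i:\,r\le Rg_i}r/g_i\le2R\le C\ell.$$

*Step 4. Finitely many types.* Give $y$ the type $(\zeta(y),\#\{j:y\in B_j\})$ in $X=Z\times\{0,\dots,S\}$. Let $\mathcal P_j$ consist of the sets $U\times\{j,\dots,S\}$, where $U$ ranges over the classes of $\Pi_j$ in $Z$. Then $\Pi_j^{B_j}(y,y')=1$ exactly when the types of $y$ and $y'$ lie in one cell of $\mathcal P_j$.

Apply Lemma B.1 with $N\le3m\Lambda$ and $\eta=\ell/\Lambda$, and pull the resulting kernel back through the type map. It dominates every $\Pi_j^{B_j}$ and has diagonal at most $C\ell\log(e\Lambda/\ell)$. Only finitely many families $(\mathcal P_j)$ can occur, so the kernel can be chosen measurably. Its expectation dominates every $\mathbb E\Pi_j^{B_j}$. ∎

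## C Lower bounds

A *configuration* consists of finitely many pairs $(z,h)$ with $h\le h_J$, a probability vector $\pi$ on these pairs, and points $x_1,\dots,x_N$. Let $W$ be the matrix with entries $k_h(z-x_i)$, and define
$$\Gamma=N^{-1}\big\|\operatorname{diag}(\pi)^{1/2}W\big\|_*^2.$$

### C.1 Reduction to a trace norm

The next lemma is a finite-sample form of the factorization lower bound of Edmonds et al. (2020).

**Lemma C.1.** *Consider a configuration with $\Gamma\ge1/100$, and a point $x_0$ at distance at least $3h_J$ from all its queries. Let $\kappa\le1$, $n_0=\lfloor1/\kappa\rfloor$ and $n\ge n_0N$.*

*For $\omega\in\{0,1\}^N$, let the $i$th block of $n_0$ records of $\mathcal D_\omega$ equal $x_i$ if $\omega_i=1$, and $x_0$ otherwise. Fix the other records arbitrarily. Then every $\kappa$-GDP or $(\kappa,\kappa/4)$-private mechanism estimates some mass of some $\mathcal D_\omega$ with mean squared error at least $\Gamma/(256n^2\kappa^2)$.*

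*Proof.* On adjacent inputs, the output laws have total variation distance at most $3\kappa/4$. Indeed, the two privacy notions give the bounds $\kappa/\sqrt{2\pi}$ and $\tanh(\kappa/2)+\kappa/4$. If $\omega,\omega'$ differ only in coordinate $i$, the outputs can therefore be coupled to agree with probability at least $1/4$.

Let $e_\omega$ be the vector of errors in the masses. Let $w_i$ have entries $k_h(z-x_i)-k_h(z-x_0)$. When the outputs agree, $e_\omega-e_{\omega'}=\pm(n_0/n)w_i$. Thus, for every vector $a$,
$$\tfrac14(n_0/n)^2\langle a,w_i\rangle^2\le2\,\mathbb E\langle a,e_\omega\rangle^2+2\,\mathbb E\langle a,e_{\omega'}\rangle^2.$$

Let $\Sigma$ be the average of $\mathbb Ee_\omega e_\omega^\top$ over $\omega$, which we may assume is finite. Averaging the last display gives $(n_0/(4n))^2w_iw_i^\top\preceq\Sigma$. Hence $(n_0/(4n))w_i=\Sigma^{1/2}b_i$ with $\|b_i\|\le1$. For the matrix $W^0$ with columns $w_i$, this yields
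$$\frac{n_0}{4n}\big\|\operatorname{diag}(\pi)^{1/2}W^0\big\|_*\le\big\|\operatorname{diag}(\pi)^{1/2}\Sigma^{1/2}\big\|_{\rm F}\sqrt N\le\sqrt{N\max_j\Sigma_{jj}}.$$

The matrix $W-W^0$ has rank one and entries at most $e^{-9/2}$. The trace norm on the left is therefore at least $\sqrt N(\sqrt\Gamma-e^{-9/2})\ge\sqrt{N\Gamma}/2$. Finally, $n_0\ge1/(2\kappa)$. ∎

### C.2 A lattice configuration

We regard normalized Gram matrices as quantum states and identify the bandwidth by a measurement. The link between state discrimination and common upper bounds of matrices goes back to Yuen et al. (1975).

**Lemma C.2.** *There is an absolute constant $C_1$ with the following property. Let $1\le a\le D$ and $r$ be integers. Let $g_1<\dots<g_T$ satisfy $\log(g_{t+1}/g_t)\ge C_1/\sqrt a$ and $2^r\ge4g_T/g_1$. Put $X=g_1[2^r]^a\subset\mathbb R^D$. The configuration with points $X$ and uniform weights on $X\times\{g_1,\dots,g_T\}$ has $\Gamma\ge T/4$.*

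*Proof.* *Step 1. One coordinate.* For $h\in[g_1,g_T]$, put $\theta=h/g_1$. The matrix $\rho_h=2^{-r}(e^{-(i-i')^2/(2\theta^2)})_{i,i'\in[2^r]}$ is positive semidefinite with trace one.

For $0\le j\le r$, let $P_j$ project onto vectors that are constant on consecutive blocks of length $2^j$. Put $P_{r+1}=0$. Define a random level $U\in\{0,\dots,r\}$ by $\mathbb P_h(U=j)=\operatorname{tr}((P_j-P_{j+1})\rho_h)$. Then
$$\mathbb P_h(U\ge j)=\operatorname{tr}(P_j\rho_h)=\mathbb E\,e^{-\Delta_j^2/(2\theta^2)},$$
where $\Delta_j$ is the difference of two independent uniform elements of $[2^j]$.

It follows that $\mathbb P_h(U\ge j)\le4\theta2^{-j}$ and $\mathbb P_h(U<j)\le4^j/\theta^2$. Thus $U-\log_2\theta$ has geometric tails, and $\operatorname{Var}_hU\le C$.

*Step 2. Separation of the means.* Summing the tail probabilities and differentiating gives
$$h\,\partial_h\mathbb E_hU=\sum_{j=1}^r\mathbb E\big[(\Delta_j/\theta)^2e^{-\Delta_j^2/(2\theta^2)}\big].$$
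Choose $j\in[r]$ with $2\theta\le2^j<4\theta$. Then $|\Delta_j|\le4\theta$ and $\mathbb E\Delta_j^2=(4^j-1)/6\ge\theta^2/2$. The derivative is therefore at least $e^{-8}/2$, so the means at distinct $g_t$ differ by at least $cC_1/\sqrt a$.

Given $a$ independent copies of $U$, let $\hat t$ index the mean closest to their average. For large $C_1$, Chebyshev's inequality gives $\mathbb P_{g_t}(\hat t=t)\ge1/2$ for every $t$.

*Step 3. The trace norm.* Define
$$O_t=\sum_{\hat t(j_1,\dots,j_a)=t}\ \bigotimes_{i=1}^a(P_{j_i}-P_{j_i+1}).$$
These orthogonal projectors sum to the identity, so the matrix $O$ that stacks them vertically has operator norm one. With $N=|X|$, the matrix $W$ stacks the blocks $N\rho_{g_t}^{\otimes a}$. Hence
$$\|W\|_*\ge\operatorname{tr}(O^\top W)=N\sum_t\mathbb P_{g_t}(\hat t=t)\ge NT/2.$$
Each row has weight $1/(NT)$, so $\Gamma\ge T/4$. ∎

### C.3 A hierarchical configuration

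The second construction places a prefix-sum problem at every node of a tree.

**Lemma C.3.** *Let $b\ge2$ and $q\ge1$ be integers, and let $g_1,\dots,g_{qb}$ satisfy $g_{t+1}\le g_t/100$. There is a configuration on a line that uses these bandwidths, at most $b^{2(q-1)}$ queries and $N=b^q$ points, and has $\Gamma\ge q\log^2b/16$.*

*Proof.* *Step 1. Construction.* For a word $v\in[b]^i$ with $0\le i\le q$, put
$$x_v=\frac1{10}\sum_{s=1}^ig_{(s-1)b+v_s}.$$
The points are the $x_w$ with $w\in[b]^q$. For each word $v$ of length $i<q$ and each $j\in[b]$, include the pair $(x_v,g_{ib+j})$ with weight $1/(qb^{i+1})$. The number of queries is at most $\sum_{i<q}b^i\le b^{2(q-1)}$.

*Step 2. Approximately triangular blocks.* Let $T_v(j,u)$ be the average of $k_{g_{ib+j}}(x_w-x_v)$ over the words $w$ that extend $(v,u)$. For these words,
$$0.1\,g_{ib+u}\le x_w-x_v\le0.102\,g_{ib+u}.$$
Put $T(j,u)=\mathbb I(u\ge j)$. The separation of the scales gives $|T_v(j,u)-T(j,u)|\le10^{-2-|j-u|}$. Bounding row and column sums shows that $T_v-T$ has operator norm at most $0.02$.

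Let $P=I-\mathbf 1\mathbf 1^\top/b$. The first row and column of $TPT^\top$ vanish. The remaining block is the inverse of the tridiagonal matrix of order $b-1$ with entries $(-1,2,-1)$. The nonzero singular values of $TP$ are thus $1/(2\sin(\pi s/(2b)))\ge b/(\pi s)$ for $s\in[b-1]$. Therefore
$$\|T_vP\|_*\ge\frac{b\log b}\pi-0.02\,b\ge\frac{b\log b}4.$$

*Step 3. Adding the blocks.* Let $\mathcal S_v$ be the space of functions on $[b]^q$ that are supported on the extensions of $v$, depend there only on the next letter, and sum to zero. These spaces are mutually orthogonal. The sets of rows attached to different words $v$ are disjoint.

Restrict $N^{-1/2}\operatorname{diag}(\pi)^{1/2}W$ to the rows of $v$ and to $\mathcal S_v$. This block has the same nonzero singular values as $q^{-1/2}b^{-(i+1)}T_vP$. The trace norm of a matrix is at least the sum of the trace norms of such orthogonal blocks. Hence
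$$\sqrt\Gamma\ge\sum_{i<q}b^i\,q^{-1/2}b^{-(i+1)}\,\frac{b\log b}4=\frac{\sqrt q\log b}4.\qquad∎$$

### C.4 Proof of Theorem 3.2

By Lemma C.1, it suffices to find a configuration on $\mathcal H_J$ with at most $m$ queries, $N\le mJ$ and $\Gamma\gtrsim\Psi$. All configurations below have $\Gamma\ge1/100$.

For any $\Delta>0$, thinning the grid leaves at least $\frac12\min(J,L/\Delta)$ bandwidths whose logarithms are $\Delta$-separated.

*Step 1. The bound $\Gamma\gtrsim\ell\log(1+\Lambda/\ell)$.* The right side is at most $\Lambda$. If $\Lambda$ is bounded by an absolute constant, use one query and one point at the same location, for which $\Gamma=1$.

Otherwise, choose $S\ge\Lambda/10$ bandwidths with consecutive ratios at least $100$, and set
$$b=\lceil1+\Lambda/\ell\rceil,\qquad q=\min\Big\{\lfloor S/b\rfloor,\ 1+\Big\lfloor\frac{\log m}{2\log b}\Big\rfloor\Big\}.$$
Since $\ell\ge\log(e\Lambda)$ and $\Lambda$ is large, we have $b\le S$. Lemma C.3 then uses at most $m$ queries and $b^q\le mb\le mJ$ points. It gives
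$$\Gamma\gtrsim\min\big\{(\Lambda/b)\log^2b,\ \log b\,\log(mb)\big\}.$$
Here $\Lambda/b\ge\min(\Lambda,\ell)/3$ and $\log(mb)\ge\ell-1-\log\ell\ge\ell/2$. Both terms are therefore at least $c\,\ell\log(1+\Lambda/\ell)$.

This proves the theorem when $\ell\le8\Lambda$. It also proves it when $\ell>8\Lambda$ and $J\le L$, since the bound is then of order $\Lambda=J$.

*Step 2. The remaining case.* Now $\Lambda=L$ and $\ell>8L$, so $\log m=\ell-1-\log L\ge\ell/2\ge4L$. Take
$$r=\lceil\log_2(4e^L)\rceil,\qquad a=\min\Big\{D,\ \Big\lfloor\frac{\log m}{4L}\Big\rfloor\Big\}.$$
Then $2^r\le8e^L\le e^{4L}$, so the lattice has $2^{ra}\le m$ points. Apply Lemma C.2 to a thinned grid with $\Delta=C_1/\sqrt a$. This gives
$$\Gamma\gtrsim\min(J,L\sqrt a)\gtrsim\min\big(J,\ L\sqrt D,\ \sqrt{L\ell}\big)\ge\Psi.\qquad∎$$

### C.5 Proof of Proposition 4.4

Take $r$ as above and $a=\min\{D,\lfloor\log(1/(8\beta))/(4L)\rfloor\}$. The condition $\beta\le e^{-8L}$ gives $a\ge1$ and $a\gtrsim\min\{D,\log(1/\beta)/L\}$.

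Apply Lemma C.2 with $g_1=h_1$ and $T=1+\lfloor L\sqrt a/C_1\rfloor$ bandwidths in $[h_1,h_J]$. The lattice has $N\le1/(8\beta)$ points and lies in $\mathcal B$. So does $x_0=(-3h_J,0,\dots,0)$.

In Lemma C.1, choose the fixed records to include $\lceil\beta n\rceil$ copies of $x_0$ and of each lattice point. Place all remaining fixed records at $x_0$. This is possible because
$$(N+1)\lceil\beta n\rceil+N/\mu\le n/2+n/8.$$
Every $\mathcal D_\omega$ is then $\beta$-dense, and Lemma C.1 gives $V\gtrsim T\gtrsim L\sqrt a$. ∎

## D Proofs for function-valued releases

Throughout this appendix, $S=\lceil L\rceil$ and $g_j=h_Je^{1-j}$. Then $g_S\ge h_1$, and the intervals $I_j$ cover $[\log h_1,\log h_J]$.

### D.1 Private landmarks

**Lemma D.1.** *Let $0<b\le R_0$, $0<\beta\le1/2$, $t\ge1$ and $\rho=\sqrt{2\log(8/\beta)}$. Suppose that $n\mu'\beta\ge C\sqrt{D\log(9R_0/(\beta b))+t}$. There is a $\mu'$-GDP mechanism that returns a nonempty set $Z$ with $|Z|\le8/\beta$. With probability at least $1-e^{-t}$, every $x\in\mathcal B$ with $m_{0,x,b}\ge\beta$ lies within distance $3\rho b$ of $Z$.*

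*Proof.* Fix a $(\beta b/4)$-net of $\mathcal B$ with at most $(9R_0/(\beta b))^D$ points. Release the masses at bandwidth $b$ on this net, using Lemma 2.1 with $M=K_b$. Call a net point *heavy* if its released mass is at least $\beta/2$.

Let $Z$ be a maximal set of heavy points with pairwise distances greater than $2\rho b$. If it is empty or has more than $8/\beta$ points, return $\{0\}$ instead.

By a Gaussian union bound, all errors on the net are at most $\beta/4$ with probability at least $1-e^{-t}$. Work on this event. A heavy point has true mass at least $\beta/4$, and records farther than $\rho b$ contribute at most $\beta/8$ to it. At least $\beta n/8$ records therefore lie within $\rho b$ of it. The balls around the selected points are disjoint, so there are at most $8/\beta$ of them.

The mass is $(1/b)$-Lipschitz in the location. If $m_{0,x,b}\ge\beta$, a nearest net point to $x$ is therefore heavy. Hence $\operatorname{dist}(x,Z)\le2\rho b+\beta b/4\le3\rho b$. ∎

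### D.2 Proofs of Theorem 4.1 and Corollary 4.2

Run Lemma D.1 with $b=h_1$ and $\mu'=\mu/\sqrt2$. Define $A_j$ by (5) with $R=3\rho$. With the remaining budget, release
$$\frac1n\sum_i\mathbb I(y_i\in A_j)\,\phi_{z,h}(y_i),\qquad z\in\mathbb R^D,\quad\log h\in I_j,\quad j\le S.\tag{10}$$
Given $Z$, (1), Corollary 2.4 and Lemma 2.1 provide this release with variance factor $O(S+\sqrt{SH})$. Here $H\le\log(8/\beta)+9e^2\rho^2\lesssim\log(1/\beta)$.

The second stage is private for every value of $Z$, so composition gives $\mu$-GDP. For a $\beta$-dense dataset, on the event of Lemma D.1, every record lies in every $A_j$. Then (10) equals $F_{z,h}$, which proves the theorem.

For the corollary, a ball of radius $h_1\le\tau/e$ centered on the manifold has sampling probability at least $p_0=c''(h_1/\tau)^d$. The constant $c''$ depends only on $d$ and $\tau^df_{\min}$ (Niyogi et al., 2008, Lemma 5.3).

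By Chernoff's inequality and a union bound, with probability at least $1-ne^{-(n-1)p_0/8}$, every $x_i$ has at least $np_0/2$ latent points within distance $h_1$, counting itself. The corresponding records lie within $3h_1$ of $y_i$. The sample is thus $\beta$-dense for $\beta=e^{-9/2}p_0/2\le p_0/8$. The bound on $V$ follows because $L\le\log(\tau/h_1)$. ∎

### D.3 Proof of Theorem 4.3

Put $D_1=DL\log(n\mu R_0/h_1)$ and $\beta=C_0\sqrt{D_1}/(n\mu)$, where $C_0$ is a large absolute constant. Steps 1, 2 and 4 each use one third of $\mu^2$.

*Step 1. Landmarks at each scale.* If $\beta>1/2$, set $A_j=\emptyset$ for all $j$ and omit Step 2.

Otherwise, run Lemma D.1 at each bandwidth $b=2g_j$, with $\mu'=\mu/\sqrt{3S}$ and $t=\log S+2\log(n\mu)$. Its hypothesis holds for large $C_0$. Let $Z$ be the union of the outputs, and define $A_j$ by (5) with $R=8\rho$.

With probability at least $1-(n\mu)^{-2}$,
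$$\frac1n\sum_{i:\,y_i\notin A_j}k_{2g_j}(y_i-z)\le\min(1,2\beta)\le\frac{C\bar D}{n\mu}\qquad(z\in\mathbb R^D,\ j\le S).\tag{11}$$
This is immediate if $\beta>1/2$. Otherwise, projecting $z$ onto $\mathcal B$ can only increase the left side, so assume $z\in\mathcal B$. If $m_{0,z,2g_j}<\beta$, the bound holds. If not, $z$ is within $6\rho g_j$ of $Z$. Records outside $A_j$ are then farther than $2\rho g_j$ from $z$ and contribute at most $\beta/8$.

*Step 2. Records near the landmarks.* Release (10) as before. Since $|Z|\le8Sn\mu$ and $R^2\lesssim\log(n\mu)$, the variance factor is $O(L+\sqrt{L\log(n\mu)})$.

*Step 3. Interpolation in the bandwidth.* Let $s_1,\dots,s_\nu$ be the zeros of the degree-$\nu$ Chebyshev polynomial on $[1,e^2]$, with Lagrange basis $l_1,\dots,l_\nu$. Discrete orthogonality of the Chebyshev polynomials gives $\sum_il_i(s)^2\le2$ on this interval.

For $x\ge0$, the function $s\mapsto e^{-sx}$ is bounded by $e^{-x/2}$ inside the ellipse with foci $1,e^2$ and leftmost point $1/2$. By Bernstein's theorem (Trefethen, 2013, Theorem 8.2), some polynomial of degree below $\nu$ approximates it on $[1,e^2]$ within $Ce^{-c\nu}e^{-x/2}$. The interpolation operator has norm at most $\sqrt{2\nu}$. After adjusting $c$ and $C$,
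$$\Big|e^{-sx}-\sum_il_i(s)e^{-s_ix}\Big|\le Ce^{-c\nu}e^{-x/2}.$$

For $\log h\in I_j$, take $s=(g_j/h)^2$ and $x=\|y-z\|^2/(2g_j^2)$. Let $\Delta_s$ multiply the three moment blocks by $1$, $\sqrt s$ and $s$. Then $\phi_{z,h}(y)=e^{-sx}\Delta_su$, where $u$ does not depend on $s$ and $\|u\|^2=1+2x+2x^2$. Since $e^{-x/4}=k_{2g_j}(y-z)$,
$$\Big\|\phi_{z,h}(y)-\sum_il_i(s)\,\Delta_s\Delta_{s_i}^{-1}\phi_{z,\,g_j/\sqrt{s_i}}(y)\Big\|\le Ce^{-c\nu}k_{2g_j}(y-z).\tag{12}$$

*Step 4. The remaining records.* Take $\nu=\lceil C\log\bar D\rceil$. For each $j$ and $i$, release the moment field of the records outside $A_j$ at the single bandwidth $g_j/\sqrt{s_i}$. Use (1) and Lemma 2.1, with independent noise and privacy parameter $\mu/\sqrt{3\nu S}$ for each field.

Combine these fields with the coefficients in (12), and add the release from Step 2. Since $\sum_il_i(s)^2\le2$, the new noise has variance factor $O(\nu S)=O(L\log\bar D)$.

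By (11) and (12), the bias given $Z$ has norm $O(1/(n\mu))$ outside an event of probability at most $(n\mu)^{-2}$. On that event it is $O(1)$. Its mean square is therefore $O(\varsigma^2)$. Adding the three contributions proves the theorem. ∎
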